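# A MEMORIZATION QUORUM FOR DECENTRALIZED DIFFUSION MODELS VIA RANDOM AFFINE RECURSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decentralized diffusion model can generate a sample by drawing one of several separately trained experts at every denoising step. Existing convergence theory bounds the distance from its output to the data law, but does not say what becomes of a training point that some experts have memorized. We show that the sampler holds a vote with an exact quorum. Let $\theta$ be the routing weight of the experts that memorized the point, and let $\rho$ be the relative SNR increment per step. As the stopping noise vanishes, routed posterior-variance DDPM reproduces the point with positive probability if and only if $\theta>(1+\rho)/(2+\rho)$. This threshold does not depend on the dimension or on how much mass the experts place on the point. We also find the decay of the copying probability at and below the threshold, including its exact critical exponent. The proofs reduce the sampler to a random affine recursion inside a slowly growing ball. Finally, redrawing the expert at logarithmically spaced intervals raises the quorum to unanimity, and with an exact router it preserves the known total-variation guarantee.

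## 1 INTRODUCTION

Diffusion models produce samples by repeated denoising (Ho et al., 2020), and they sometimes reproduce their training data (Carlini et al., 2023). In a decentralized diffusion model, experts are trained on separate data and a router combines them during sampling (McAllister et al., 2025). A training point may then be memorized by some experts and unknown to the others.

The theory of these models has concentrated on accuracy. Tang et al. (2026) give Wasserstein bounds for routed ODE steps. Anonymous (2026), cited below as JGC, proves total-variation (TV) bounds for DDPM on equal log-SNR grids. JGC treats three ways to combine experts: fixing one, averaging their predictions, and redrawing one at every step. All three receive the same discretization bound, and the additive error terms cannot determine whether a particular point is ever generated.

This suggests a question: *How much routing weight must the experts that memorized a point hold for the sampler to reproduce it?*

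The two usual pictures of an ensemble give opposite answers. A mixture of the experts reproduces the point at any positive weight. A weighted geometric mean of their smoothed densities suppresses it at any weight below one. Vyas et al. (2023) use geometric means to obtain copyright guarantees. Golatkar et al. (2024) adapt that approach to diffusion by averaging scores inside Langevin steps or by alternating between two models, and derive divergence bounds under regularity conditions. However, averaging scores in a reverse sampler does not sample the geometric mean (see Razafindralambo et al., 2026, who also test random alternation empirically). Cheng et al. (2026) account for the privacy loss of subsampled empirical denoisers. To our knowledge, no threshold for reproduction has been identified. Table 1 gives the thresholds proved here.

**Our contributions.**

- **An exact quorum.** Theorem 3.1 gives a necessary and sufficient condition for copying, at every step size and every positive level of sampler noise. The router may depend on the state, and the experts are arbitrary away from the point.
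- **The rate of forgetting.** Theorem 3.2 identifies five regimes for routed DDPM. At the quorum, the copying probability has a polynomial decay with an explicit, dimension-free exponent.
- **Unanimity through rarer redraws.** Theorem 3.4 gives a redraw schedule that forgets at every weight below one. For weights of at least one half, its decay exponent has the best order among deterministic schedules.

**Table 1: When is a memorized point reproduced?** The discrete samplers use posterior variance.

| Combination rule | Condition for copying | Result |
|---|---|---|
| One expert for the whole trajectory | Any positive weight | Theorem 3.4 |
| Reverse SDE, averaged drift | $\theta>1/2$ | Proposition 3.6 |
| DDPM, averaged predictions | $\theta>\sqrt{1+\rho}/(1+\sqrt{1+\rho})$ | Theorem 3.1 |
| **DDPM, redraw at every step** | $\boldsymbol{\theta>(1+\rho)/(2+\rho)}$ | Theorem 3.1 |
| DDPM, logarithmic gaps between redraws | Never for $\theta<1$ | Theorem 3.4 |

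The analysis draws on several earlier ideas. Comparing an atom with a smooth background is the volume argument behind the collapse transition of Biroli et al. (2024). Power tails of random affine recursions are due to Kesten (1973), Grincevičius (1975) and Goldie (1991), and de Haan et al. (1989) study their extremes. Our critical case is an analogue of the square-root boundary problem of Breiman (1967).

Section 3 states the results, Section 4 proves the quorum, and Section 5 treats redraw schedules. The appendices prove the decay rates and the continuous-time formula.

## 2 Preliminaries

### 2.1 The sampler

We divide the variance-preserving state by its signal coefficient. A noisy datum is then $Y+\sigma Z$, with $Z\sim\mathcal N(0,I_d)$ and SNR $\eta=\sigma^{-2}$. Steps are numbered in the order of execution. For a fixed log-SNR step $h>0$, put

$$\sigma_k=\sigma_0e^{-kh/2},\qquad \rho=e^h-1,\qquad H=Nh.$$

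Expert $l\in\{1,\dots,L\}$ has learned a probability law $\hat p^l$ on $\mathbb R^d$. Its denoiser is

$$m_l(x,\sigma)=\mathbb E_{\hat p^l}[Y\mid Y+\sigma Z=x].$$

The router $b(x,\sigma)$ is a Borel probability vector. From any initial law, the sampler takes the steps

$$x_{k+1}=\kappa x_k+(1-\kappa)\sum_l w_{k,l}\,m_l(x_k,\sigma_k)+\sigma_{k+1}sG_k, \tag{1}$$

where the $G_k$ are independent standard Gaussians and

$$\kappa=e^{-(1+\lambda)h/2},\qquad s^2=1-e^{-\lambda h},\qquad\lambda>0.$$

This is the stochastic DDIM family of Song et al. (2021). The choice $\lambda=1$ is the posterior-variance DDPM of JGC.

Under **routing**, we draw $J_k\sim b(x_k,\sigma_k)$ and set $w_{k,l}=\mathbf 1\{l=J_k\}$. Under **averaging**, $w_k=b(x_k,\sigma_k)$.

### 2.2 Memorized points

**Assumption 2.1 (Local structure).** Fix $y\in\mathbb R^d$. On a closed ball of radius $2r_0$ around $y$,

$$\hat p^l=\gamma_l\delta_y+f_l(x)\,dx,$$

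where $\gamma_l\ge0$ and $f_l$ is positive and Lipschitz. Call $l$ an *owner* if $\gamma_l>0$. There are $\theta\in(0,1)$ and $c,C>0$ such that

$$\Big|\sum_{l\text{ owner}}b_l(x,\sigma)-\theta\Big|\le C(|x-y|+\sigma)^c.$$

The experts may have different backgrounds and may each memorize other points. The router condition covers constant routers with positive weights. It also covers the Bayes router of classes whose densities are positive and Lipschitz near $y$, provided some but not all experts are owners.

We keep $h$ fixed and let $N\to\infty$. We study the event $\{x_N\to y\}$ and the probability of a copy at the final resolution,

$$\mathcal C_N=\mathbb P(|x_N-y|\le\sigma_N).$$

## 3 The Quorum and the Rate of Forgetting

**Theorem 3.1 (Exact quorum).** *Under Assumption 2.1, define*

$$\theta_*(h)=\frac{e^h-1}{e^h-e^{-\lambda h}}.$$

*For routing:*

1. *If $\theta>\theta_*(h)$, then $\mathbb P(x_N\to y)>0$ and $\liminf_N\mathcal C_N>0$.*
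2. *If $\theta\le\theta_*(h)$, then $\mathbb P(x_N\to y)=0$ and $\mathcal C_N\to0$.*

*For averaging, the same statements hold with $\theta_*(h/2)$.*

For DDPM, $\theta_*(h)=(1+\rho)/(2+\rho)$. Equivalently, **copying occurs exactly when the owners' routing log-odds exceed the log-SNR step**. For general $\lambda$, the quorum tends to $1/(1+\lambda)$ as $h\to0$.

**Theorem 3.2 (Five regimes).** *Under Assumption 2.1, use routing with $\lambda=1$, and put*

$$\nu=\frac1h\log\frac{\theta}{1-\theta}.$$

*As $N\to\infty$,*

$$
-\log\mathcal C_N=
\begin{cases}
\Theta(N), & \nu<0,\\[3pt]
\left(\dfrac{\pi^2h^2}{8}+o(1)\right)\dfrac{N}{\log^2N}, & \nu=0,\\[9pt]
\big(\Psi(\log N)+o(1)\big)N^{1-\nu}, & 0<\nu<1,\\[3pt]
\left(\dfrac{(1-e^{-h})^2}{h^2}+o(1)\right)\log N, & \nu=1,\\[9pt]
O(1), & \nu>1.
\end{cases}
$$

*The function $\Psi$ is positive, continuous and $h$-periodic, and depends only on $(d,h,\theta)$.*

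For example, take $\rho=1$, the coarsest grid allowed by JGC. Suppose two of three equally weighted experts own $y$. Averaging copies $y$ with positive probability. Routing sits exactly at its quorum, and $\mathcal C_N=N^{-1/(2\log2)^2+o(1)}$ in every dimension.

**Corollary 3.3 (Every expert memorizes).** *Let $L\ge2$. Suppose each $\hat p^l$ consists of finitely many atoms and a positive, locally Lipschitz density, and no two experts share an atom. Then uniformly routed DDPM converges to one of these atoms with probability zero.*

Indeed, each atom has $\theta=1/L<\theta_*(h)$. The conclusion holds even if every expert places 99% of its mass on its training set.

Next we vary how often the expert is redrawn. A *schedule* is a deterministic set $\mathcal R$ of steps containing $0$. The label is drawn from the router at steps in $\mathcal R$ and retained at the other steps. The *logarithmic schedule* is

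$$k_1=0,\qquad k_{j+1}=k_j+\left\lceil h^{-1}\log\big((hk_j+3)\log(hk_j+3)\big)\right\rceil. \tag{2}$$

**Theorem 3.4 (Unanimity).** *Under Assumption 2.1, let $\lambda=1$ and let all router weights be strictly positive.*

1. *For $\mathcal R=\{0\}$, $\liminf_N\mathcal C_N>0$.*
2. *For schedule (2) and every $\theta\in(0,1)$, we have $\mathbb P(x_N\to y)=0$ and*
$$\mathcal C_N=\theta^{(1+o(1))H/\log H}.$$
3. *If $\theta\ge1/2$, every schedule, even one depending on $N$, satisfies*
$$\mathcal C_N\ge(\theta/2)^{(8+o(1))H/\log H}.$$

Thus, above the quorum, both redrawing at every step and never redrawing reproduce the point, while an intermediate frequency does not.

To state the accuracy guarantee, let $\sum_l\pi_lp^l$ be the true data law, with finite second moment. Write $p_k^l$ and $p_k$ for its noisy class and total marginals, $\bar y^l$ for its class denoisers, and $a$ for its Bayes router. Following JGC, define

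$$\varepsilon_{\rm net}^2=\sum_{k<N}(\eta_{k+1}-\eta_k)\sum_l\pi_l\,\mathbb E_{p_k^l}|m_l-\bar y^l|^2,\qquad W_k^2=\mathbb E_{p_k}\|b-a\|_1^2.$$

**Proposition 3.5 (Accuracy of any schedule).** *If $\lambda=1$ and $\rho\le1$, then*

$$\mathrm{TV}(p_N,\mathcal L(x_N))\le\mathrm{TV}(p_0,\mathcal L(x_0))+\frac{d(9H+5)\rho}{4}+\frac{\varepsilon_{\rm net}}2+\frac12\sum_{k\in\mathcal R,\;k<N}W_k.$$

With an exact router, this equals JGC's bound for per-step routing.

In continuous time, the copying probability has a closed form, and the memorized set need not consist of atoms. Let $p$ have compact support, and let $K$ be a compact $p$-null subset of the interior of that support. Let $\tilde p=(1-\gamma)p+\gamma r$, where $r(K)=1$ and $0<\gamma<1$. Define

$$Z_p(o,\eta)=\int e^{o\cdot u-\eta|u|^2/2}\,p(du),\qquad m=\nabla_o\log Z_p,\qquad\tilde m=\nabla_o\log Z_{\tilde p}.$$

In the variable $O=\eta x$, DDPM with constant weights $(1-\theta,\theta)$ discretizes

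$$dO_\eta=\big[(1-\theta)m+\theta\tilde m\big](O_\eta,\eta)\,d\eta+dB_\eta,\qquad O_0=0. \tag{3}$$

**Proposition 3.6 (Continuous-time copying law).** *For $\theta\in[0,1]$,*

$$\mathbb P\big(\operatorname{dist}(O_\eta/\eta,K)\to0\big)=1-(1-\gamma)^{(2\theta-1)_+}.$$

## 4 Reduction to a Random Affine Recursion

Set $z_k=(x_k-y)/\sigma_k$ and

$$\mathsf a(t)=(1-t)e^{h/2}+te^{-\lambda h/2}.$$

The mechanism is as follows. A non-owner leaves $x_k$ nearly unchanged, which multiplies $z_k$ by $\mathsf a(0)>1$. An owner multiplies $z_k$ by $\mathsf a(1)<1$, but only while it recognizes $y$, which requires $|z_k|^2\lesssim dhk$. A rare run of non-owners can therefore carry the state out of reach.

Fix $0<\beta_-<dh<\beta_+$. At step $k$, the *inner ball* is $\{|z|^2\le\beta_-k\}$ and the *outer ball* is $\{|z|^2\le\beta_+k\}$. Constants $c,C>0$ may change between lines, but never depend on $k$, $N$ or the state.

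### 4.1 Recognition and escape

**Lemma 4.1.** *The following hold for all large $k$ and every weight vector $w_k$.*

*(i) If $|x_k-y|\le r_0$, then*

$$z_{k+1}=\mathsf a\Big(\sum_lw_{k,l}\,\omega_l\Big)z_k+O(\sigma_k)+sG_k. \tag{4}$$

*Here $\omega_l\in[0,1]$ is expert $l$'s posterior mass at $y$. It vanishes for non-owners, and for owners*

$$\frac{\omega_l}{1-\omega_l}\asymp e^{(dhk-|z_k|^2)/2}. \tag{5}$$

*(ii) From any state outside the outer ball at step $k$, the probability of being inside it at step $k+1$ is at most $Ce^{-ck}$.*

*Proof.* Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density and put $p'=\hat p^l-\gamma_l\delta_y$. Uniformly for $|x-y|\le r_0$,

$$\int\varphi_\sigma(x-u)\,p'(du)=f_l(x)+O(\sigma),\qquad \int\frac{u-x}{\sigma}\varphi_\sigma(x-u)\,p'(du)=O(\sigma).$$

These follow from the Lipschitz property and Gaussian symmetry, since the region $|u-y|>2r_0$ contributes $O(e^{-c/\sigma^2})$. Hence

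$$\frac{m_l(x_k,\sigma_k)-x_k}{\sigma_k}=-\omega_lz_k+O(\sigma_k). \tag{6}$$

Substitution in (1) gives (4). The atom contributes $\gamma_l(2\pi)^{-d/2}\sigma_k^{-d}e^{-|z_k|^2/2}$ to the noisy density, which gives (5).

For (ii), put $n=z_k/|z_k|$ and $R=\sqrt{\beta_+k}$. The Jacobian of $m_l$ is a posterior covariance divided by $\sigma_k^2$, so it is positive semidefinite. Hold the weights fixed and move the input along the ray $z=tn$. The conditional mean of $n\cdot z_{k+1}$ is then nondecreasing in $t$. At $t=R$ it equals $e^{h/2}R+o(1)$, by (4) and (5). Returning to the outer ball therefore requires

$$s\,n\cdot G_k\le-(e^{h/2}-1-o(1))R,$$

which has probability at most $Ce^{-ck}$. □

### 4.2 The comparison chain

Define

$$\zeta_{j+1}=A_j\zeta_j+sG_j. \tag{7}$$

For routing, the $A_j$ are independent, equal to $\mathsf a(1)$ with probability $\theta$ and to $\mathsf a(0)$ otherwise. For averaging, $A_j=\mathsf a(\theta)$. Write $A$ for a generic multiplier and $\mathbb P_k$ for the law with $\zeta_k=0$. The survival probability is

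$$u_\beta(k,N)=\mathbb P_k\big(|\zeta_j|^2\le\beta j\text{ for all }k<j\le N\big).$$

We use two properties of this chain. First, conditional on the multipliers,

$$\zeta_j\sim\mathcal N(0,v_jI),\qquad v_k=0,\qquad v_{j+1}=A_j^2v_j+s^2. \tag{8}$$

Second, $|\zeta_j|$ is a stochastically monotone Markov chain, because a noncentral chi-square law increases with its noncentrality. Quantile coupling represents the radii as nondecreasing functions of the initial radius and of independent uniform variables. In particular,

$$u_\beta(k,N)\le u_\beta(k,n)\,u_\beta(n,N),\qquad k\le n\le N. \tag{9}$$

The same representation allows us to use Harris's inequality: nonincreasing events of independent variables are positively correlated (Harris, 1960).

**Lemma 4.2 (Comparison).** *For every sufficiently large fixed $k_0$ and all $N>k_0$,*

$$\mathcal C_N\le C\sum_{k=k_0}^Ne^{-ck}u_{\beta_+}(k,N), \tag{10}$$

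$$\mathcal C_N\ge c\,\mathbb P_{k_0}\big(|\zeta_j|^2\le\beta_-j\text{ for }k_0<j\le N,\ |\zeta_N|\le1\big). \tag{11}$$

*Moreover, the sampler stays in the outer ball from step $k\ge k_0$ onward with probability at most $Cu_{\beta_+}(k,\infty)$. It stays in the inner ball after step $k_0$ with probability at least $c\,u_{\beta_-}(k_0,\infty)$.*

*Proof.* Consider transitions between the outer balls at steps $j$ and $j+1$. All relevant points have norm $O(\sqrt j)$. Changing a Gaussian mean by an exponentially small amount therefore changes its density by a factor $1+O(e^{-cj})$. The owners' total router weight is $\theta+O(e^{-cj})$. For routing, this error changes the two mixture weights by factors $1+O(e^{-cj})$. For averaging, it is another exponentially small change of the mean.

By (4), up to these factors the transition is that of (7) with multipliers that can only be larger. Let $g_j(z)$ be the probability that (7), started from $z$ at step $j$, lies in the outer ball at steps $j,\dots,N$. This function is radial and nonincreasing. Thus, for $z$ in the outer ball,

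$$\mathbb E[g_{j+1}(z_{j+1})\mid z_j=z]\le(1+Ce^{-cj})g_j(z).$$

The factors have a bounded product. From any state at step $k$, the sampler therefore stays in the outer ball through step $N$ with probability at most $Cu_{\beta_+}(k,N)$.

On $\{|z_N|\le1\}$, let $k\ge k_0$ be the first step from which the sampler stays in the outer ball through $N$. Either $k=k_0$, or a return occurred at step $k$. Lemma 4.1(ii) now gives (10).

In the inner ball, (5) gives $1-\omega_l=O(e^{-cj})$ for owners. There the transition density is at least $1-Ce^{-cj}$ times that of (7). Also, $z_{k_0+1}$ has a positive continuous density, since its law is a Gaussian convolution. On the inner ball, this density dominates a constant multiple of the $\mathcal N(0,s^2I)$ density. Multiplying these bounds along a path proves both lower bounds. □

### 4.3 The second moment decides

*Proof of Theorem 3.1.* For both combination rules, the stated condition for copying is equivalent to $\mathbb EA^2<1$.

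**Case $\mathbb EA^2<1$.** Choose $q>1$ with $\mathbb EA^{2q}<1$. By (8) and Minkowski's inequality,

$$\|v_{j+1}\|_q\le\|A^2\|_q\|v_j\|_q+s^2.$$

Hence $\mathbb Ev_j^q$ and $\mathbb E|\zeta_j|^{2q}$ are bounded, uniformly in the starting step. It follows that $\mathbb P(|\zeta_j|^2>\beta_-j)\le Cj^{-q}$. This is summable, so $u_{\beta_-}(k_0,\infty)\ge1/2$ for large $k_0$.

By Lemma 4.2, the sampler stays in the inner ball with positive probability. On that event $|x_j-y|\le\sigma_j\sqrt{\beta_-j}\to0$. Tightness of $v_N$ also gives $\mathbb P_{k_0}(|\zeta_N|\le1)\ge c$. Harris's inequality and (11) yield $\liminf\mathcal C_N>0$.

**Case $\mathbb EA^2\ge1$.** Start (7) at step $n\ge4$, so that $v_j-s^2(j-n)$ is a submartingale. Put $\delta=s^2e^{-h}/4$, and let $\tau$ be the first step with $v_\tau>\delta n$. Since $A^2\le e^h$, optional stopping gives

$$s^2n\,\mathbb P(\tau>2n)\le\mathbb Ev_{\tau\wedge2n}\le e^h\delta n+s^2.$$

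Thus $\mathbb P(\tau\le2n)\ge1/2$. The time $\tau$ depends only on the multipliers, so (8) implies

$$1-u_{\beta_+}(n,2n)\ge\tfrac12\,\mathbb P(\chi_d^2>2\beta_+/\delta)>0.$$

By (9), $u_{\beta_+}(k,N)\to0$ for every $k$. Dominated convergence in (10) gives $\mathcal C_N\to0$.

It remains to exclude slower convergence to $y$. By Lemma 4.2, the sampler is almost surely outside the outer ball infinitely often. By Lemma 4.1(ii) and Borel–Cantelli, it returns only finitely often. Hence $|z_k|^2>\beta_+k$ for all large $k$.

Suppose also that $x_k\to y$. Then (5) gives $\omega_l|z_k|\to0$, and (6) gives

$$|x_{k+1}-x_k|\le\sigma_k(1+|G_k|)$$

for all large $k$. Almost surely $|G_k|=O(\sqrt{\log k})$. Summing the increments gives $|z_k|=O(\sqrt{\log k})$, a contradiction. □

## 5 Forgetting through Rarer Redraws

In this section $\lambda=1$. Write $A_j^2=e^{h\xi_j}$, with $\xi_j=-1$ for an owner and $\xi_j=1$ otherwise. A *block* consists of the steps from one redraw up to the next. Under a schedule, the multipliers in (7) are constant on blocks and independent between blocks.

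Bound (11) remains valid for schedules if the block in progress at step $k_0$ is assigned to an owner. The path-density argument is unchanged, with router factors appearing only at redraws. Strict positivity of the router gives this initial assignment positive probability. The constant is uniform over schedules, since they have finitely many restrictions to $[0,k_0]$.

We also need a bound for prescribed multipliers. Suppose they satisfy $v_j\le j^{1-\delta}$ for $k_0<j\le N$, where $\delta>0$ is fixed. Conditional on them, Harris's inequality bounds the probability in (11) below by

$$\mathbb P(v_N\chi_d^2\le1)\prod_{j>k_0}\mathbb P(\chi_d^2\le\beta_-j^\delta)\ \ge\ c_\delta(1+v_N)^{-d/2}. \tag{12}$$

*Proof of Theorem 3.4.* Let $n(N)$ count the redraws before step $N$. If every block belongs to an owner, then $v_j\le s^2/(1-e^{-h})=1$. Equations (11) and (12) give

$$\mathcal C_N\ge c\,\theta^{n(N)}.$$

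This proves part 1. For schedule (2), $n(N)\sim H/\log H$, so it also proves the lower bound in part 2.

For the upper bound, consider a block of (2) that starts at a large step $k$ and has length $n$. From a state in the outer ball, an owner is drawn with probability $\theta+o(1)$. If a non-owner is drawn, the density comparison in Lemma 4.2 bounds the probability of staying in the outer ball by twice the corresponding probability for (7). The endpoint of that chain is Gaussian, with variance per coordinate at least

$$s^2e^{h(n-1)}\ge ck\log k.$$

It lies in a ball of squared radius $O(k)$ with probability $o(1)$, whatever its mean. Each late block is therefore survived with conditional probability at most $\theta+o(1)$.

Fix $0<\epsilon<1-\theta$. Decomposing at the last return, as in (10), gives

$$\mathcal C_N\le C\sum_{k\le N}e^{-ck}(\theta+\epsilon)^{n(N)-n(k)}\le C'(\theta+\epsilon)^{n(N)},$$

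because $n(k)=o(k)$. The probability of staying in the outer ball forever is also zero. The last two paragraphs of the proof of Theorem 3.1 hold for any sequence of labels, so $\mathbb P(x_N\to y)=0$.

For part 3, put $\ell=(\log N)/(8h)$. Require an owner on every block that starts before step $\sqrt N$. This has probability at least $\theta^{\sqrt N+1}$. Group the remaining blocks consecutively, closing a group as soon as its length reaches $\ell$. There are at most $N/\ell$ complete groups, followed by fewer than $\ell$ steps.

In each complete group, require that the last block belong to an owner and that the sum of $\xi_j$ over the other blocks be nonpositive. This has probability at least $\theta/2$, by symmetry at $\theta=1/2$ and monotonicity in $\theta$.

Each such group has fewer than $\ell$ steps before its last block, and its total sum is at most $-1$. Therefore

$$v_{\rm end}\le e^{-h}v_{\rm start}+\ell e^{h\ell}+1.$$

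So $v\le C\ell e^{h\ell}$ at group boundaries, and $v\le C\ell e^{2h\ell}=O(N^{1/4}\log N)$ at all steps. Since $v_j\le1$ for $j\le\sqrt N$, we have $v_j\le j^{2/3}$ throughout when $N$ is large. Equations (11) and (12) give

$$\mathcal C_N\ge cN^{-d/2}\,\theta^{\sqrt N+1}(\theta/2)^{8hN/\log N}.$$

This proves part 3, since $hN/\log N\sim H/\log H$. □

*Proof of Proposition 3.5.* We use two results of JGC, restated in our indexing.

Their Lemma E.1 builds on Li and Yan (2025). For reference densities $\bar p_k$, kernels $Q_k,P_k$ with transition densities, and an initial density $\bar q_0$, it states

$$
\begin{aligned}
\mathrm{TV}(\bar p_N,\bar q_0P_0\cdots P_{N-1})\le{}&\mathrm{TV}(\bar p_0,\bar q_0)+\sum_k\mathrm{TV}(\bar p_{k+1},\bar p_kQ_k)\\
&+\Big(\tfrac12\sum_k\mathbb E_{\bar p_k}\mathrm{KL}(Q_k\|P_k)\Big)^{1/2}.
\end{aligned}
$$

Their Theorem D.1 bounds the sum of one-step TV defects by $d(9H+5)\rho/4$. It applies to posterior-variance DDPM with the exact denoiser of any finite-second-moment law, when $\rho\le1$.

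Apply the lemma on $\mathbb R^d\times\{1,\dots,L\}$. Interleaving unit slabs identifies this space with $\mathbb R^d$ and preserves measure. Take $\bar p_k(x,l)=\pi_lp_k^l(x)$. Let $Q_k$ make a DDPM step with $\bar y^l$, then redraw the label from $b$ if $k+1\in\mathcal R$ and $k+1<N$. Define $P_k$ in the same way with $m_l$.

Redrawing from $b$ changes $\bar p_k$ by $\frac12\mathbb E_{p_k}\|a-b\|_1\le W_k/2$ in TV, and the initial draw costs at most $W_0/2$ in the same way. The remaining defects are bounded by applying Theorem D.1 to each class and averaging with the weights $\pi_l$. The Gaussian KL terms sum to $\varepsilon_{\rm net}^2/2$. Discarding the label proves the claim. □

## 6 Conclusion

Per-step routing reproduces a memorized point exactly when its owners exceed a quorum set by the step size and the sampler noise. For DDPM, this quorum rises from one half on fine grids to two thirds at $\rho=1$. Logarithmic gaps between redraws raise it to unanimity.

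The results concern copying at vanishing resolution. They do not exclude approximate copies and are not a privacy guarantee. The discrete asymptotics keep $h$ and $d$ fixed, and they model each expert as the exact denoiser of what it has learned. Forgetting also requires overlap: some non-owner must cover the neighborhood of the point and receive routing weight there.

## Appendix

## A Proof of Theorem 3.2

Here $A^2=e^{h\xi}$, where $\xi=-1$ with probability $\theta$ and $\xi=1$ otherwise. Thus $\mathbb EA^{2\nu}=1$. The case $\nu>1$ is contained in Theorem 3.1.

### A.1 The chain conditioned on survival

Suppose $\nu>0$. Since $\mathbb E\xi<0$, the series

$$V=s^2\sum_{j\ge0}\prod_{i<j}A_i^2$$

converges almost surely. For an independent standard Gaussian $G$, the law $\mu$ of $\sqrt V\,G$ is stationary for (7).

Fix $\beta>0$ and start from $\zeta_{k_0}=0$. Let $T$ be the first step $j$ with $|\zeta_j|^2>\beta j$, and define

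$$\mu_k=\mathcal L(\zeta_k\mid T>k),\qquad q_k=\mathbb P(T=k+1\mid T>k).$$

**Lemma A.1.** *The radius under $\mu_k$ is stochastically at most the radius under $\mu$. Moreover, $q_k\to0$ and $\mu_k\Rightarrow\mu$.*

*Proof.* By Harris's inequality, conditioning on survival stochastically decreases the radius. The unconditioned radius is dominated by that of a stationary chain. This proves the first claim and gives $q_k\le\mu(|z|^2>\beta k)\to0$.

Let $\mathsf P$ be the kernel of (7). For fixed $n$, the conditional probability of exiting between steps $k-n$ and $k$ tends to zero. Hence $\mathrm{TV}(\mu_k,\mu_{k-n}\mathsf P^n)\to0$.

Now drive a chain started from $\mu_{k-n}$ and a stationary chain with the same noise and multipliers. After $n$ steps, their difference is the initial difference times a product of $n$ multipliers. The initial differences are tight, and the product tends to zero in probability. Letting $k\to\infty$ and then $n\to\infty$ proves weak convergence. □

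We can now simplify Lemma 4.2 to

$$c\,u_{\beta_-}(k_0,N)\le\mathcal C_N\le C\,u_{\beta_+}(k_0,N). \tag{13}$$

The lower bound follows from (11) and $\mu_N(|z|\le1)\ge\mu(|z|\le1)>0$.

For the upper bound, compare the transition density of (7) from any $|z|\le1$ with that from zero. On the outer ball at step $k+1$, their ratio is at least $e^{-C\sqrt k}$. Therefore

$$u_{\beta_+}(k_0,N)\ge u_{\beta_+}(k_0,k)\,\mu(|z|\le1)\,e^{-C\sqrt k}\,u_{\beta_+}(k,N).$$

Since $q_k\to0$, the coefficient of $u_{\beta_+}(k,N)$ is $e^{-o(k)}$. Substitution in (10) proves (13).

### A.2 The exit rate for $0<\nu\le1$

We use test functions whose expectation is preserved by the multiplicative part of (7). The resulting constants have the form familiar from Goldie (1991).

For a smooth $h$-periodic function $g$, define

$$\phi_t(z)=|z|^{2\nu}g(\log|z|^2-t),\qquad\phi_t(0)=0.$$

Because $\log A^2=\pm h$ and $\mathbb EA^{2\nu}=1$, we have $\mathbb E\phi_t(Az)=\phi_t(z)$. Put

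$$\psi_t(z)=\mathsf P\phi_t(z)-\phi_t(z)=\mathbb E[\phi_t(Az+sG)-\phi_t(Az)],\qquad \bar\psi_g(t)=\int\psi_t\,d\mu.$$

The Hessian of $\phi_t$ is $O(|z|^{2\nu-2})$ for $|z|\ge1$. So $\phi_t$ is the sum of a bounded function and a function with bounded Hessian, uniformly in $t$. It follows that $\psi_t(z)$ is bounded. It is also jointly continuous and periodic in $t$. By Lemma A.1, $\int\psi_t\,d\mu_k\to\bar\psi_g(t)$ uniformly in $t$.

**Dependence on $g$.** Let $\widehat\phi_t(v)=\mathbb E\phi_t(\sqrt v\,G)$. With $A$ and $V$ independent,

$$\bar\psi_g(t)=\mathbb E\big[\widehat\phi_t(A^2V+s^2)-\widehat\phi_t(A^2V)\big]. \tag{14}$$

We can write

$$\widehat\phi_t(v)=v^\nu\int g(\log v-t+u)\,\mathcal K(u)\,du,$$

where $\mathcal K(u)$ is $e^{\nu u}$ times the density of $\log\chi_d^2$. Both $\mathcal K$ and $\mathcal K'$ decay exponentially, so their periodizations are bounded. Hence

$$|\widehat\phi_t'(v)|\le Cv^{\nu-1}\|g\|_{L^1[0,h]}.$$

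Subadditivity of $v^\nu$ and (14) give

$$\|\bar\psi_g\|_\infty\le C\|g\|_{L^1[0,h]}. \tag{15}$$

The linear map $g\mapsto\bar\psi_g$ therefore extends to the periodic function defined by $g_*(t)=e^{-\nu t}$ on $(0,h]$. Its image, denoted $\psi_*$, is continuous and $h$-periodic.

Averaging (14) over $t$ replaces $g_*$ by its mean. Consequently,

$$\frac1h\int_0^h\psi_*(t)\,dt=\frac{1-e^{-\nu h}}{\nu h}\,\mathbb E|G|^{2\nu}\;\mathbb E\big[(A^2V+s^2)^\nu-(A^2V)^\nu\big]>0. \tag{16}$$

**Lemma A.2.** *For $0<\nu\le1$,*

$$-\log u_\beta(k_0,N)=\sum_{k_0\le k<N}(\beta k)^{-\nu}\psi_*(\log\beta k)+o\Big(\sum_{k_0\le k<N}k^{-\nu}\Big).$$

*Proof.* For smooth periodic $g$, put $F(x)=x^\nu g(\log x)$ and

$$F_k(z)=F\big(|z|^2/(\beta k)\big)=(\beta k)^{-\nu}\phi_{\log\beta k}(z),\qquad \bar F_k=\int F_k\,d\mu_k.$$

Lemma A.1 gives

$$\int\Big(\frac{|z|^2}{\beta k}\Big)^\nu d\mu_k\le\int\min\Big\{1,\frac{|z|^2}{\beta k}\Big\}^\nu d\mu\longrightarrow0.$$

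Thus $\bar F_k\to0$. Since $|F_{k+1}-F_k|\le Ck^{-1}(|z|^2/(\beta k))^\nu$, we also have $\int|F_{k+1}-F_k|\,d\mu_k=o(1/k)$.

Define the contribution of exits by

$$X_k=\mathbb E\big[F_{k+1}(\zeta_{k+1})\mathbf 1\{T=k+1\}\mid T>k\big].$$

Computing $\mathbb E[F_{k+1}(\zeta_{k+1})\mid T>k]$ in two ways gives

$$(1-q_k)\bar F_{k+1}+X_k=\bar F_k+(\beta k)^{-\nu}\bar\psi_g(\log\beta k)+o(k^{-\nu}).$$

The terms $\bar F_k$ telescope. Since $\sum k^{-\nu}$ diverges,

$$\sum_{k<N}(X_k-q_k\bar F_{k+1})=\sum_{k<N}(\beta k)^{-\nu}\bar\psi_g(\log\beta k)+o\Big(\sum_{k<N}k^{-\nu}\Big). \tag{17}$$

We apply this identity with two choices of $g$.

- If $g\ge g_*$, then $F(x)\ge1$ for $x>1$. Hence $X_k\ge q_k$.
- If $0\le g\le g_*$ and $g$ vanishes near $h\mathbb Z$, then $F(x)\le1$ on $(1,e^{h+\epsilon}]$ for some $\epsilon>0$. An exit beyond this interval requires $|G_k|\ge c\sqrt k$. Since $F$ grows polynomially, $X_k\le q_k+Ce^{-ck}$.

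Both choices can approximate $g_*$ arbitrarily well in $L^1[0,h]$. Equations (15) and (17), together with $\bar F_k\to0$, give the claimed expansion for $\sum_{k<N}q_k$. Finally, $-\log u_\beta(k_0,N)=\sum_{k<N}-\log(1-q_k)$ has the same expansion, because $q_k\to0$. □

**The case $\nu=1$.** The mean in (16) equals $ds^2(1-e^{-h})/h$, and $s^2=1-e^{-h}$. Comparing the sum in Lemma A.2 with an integral in $\log k$ gives

$$-\log u_\beta(k_0,N)=\left(\frac{d(1-e^{-h})^2}{h\beta}+o(1)\right)\log N.$$

Apply (13) and let $\beta_\pm\to dh$. The dimension cancels, leaving the stated exponent.

**The case $0<\nu<1$.** Riemann sums give

$$-\log u_\beta(k_0,N)=\big(\Psi_\beta(\log N)+o(1)\big)N^{1-\nu},$$

where

$$\Psi_\beta(t)=\int_0^1(\beta x)^{-\nu}\psi_*(t+\log\beta x)\,dx.$$

This function is jointly continuous in $(\beta,t)$ and $h$-periodic in $t$. By (16) it is positive somewhere. Thus $-\log u_\beta(k_0,N)\ge cN^{1-\nu}$ along a sequence whose successive ratios tend to $e^h$. Monotonicity in $N$ extends this bound to all large $N$, so $\Psi_\beta$ is positive everywhere. Applying (13) and letting $\beta_\pm\to dh$ proves the claim with $\Psi=\Psi_{dh}$.

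### A.3 The case $\nu=0$

Fix a small $\epsilon>0$ and a large $M$. Put $\ell=(\log N)/h$ and $n=\lceil M\ell^2\rceil$. On a stretch of $n$ steps, let $S_j$ be the partial sums of $\xi$, a simple symmetric random walk. If the stretch starts with variance $v$, then (8) gives

$$v_j=e^{hS_j}v+s^2\sum_{i=1}^je^{h(S_j-S_i)}. \tag{18}$$

Write $\tilde S_j=S_j-\min_{1\le i\le j}S_i$. By Donsker's theorem, $\tilde S_{\lfloor t\ell^2\rfloor}/\ell$ converges to reflected Brownian motion. That process, killed at height $r$, has principal decay rate $\pi^2/(8r^2)$.

**Upper bound.** If $\tilde S_j\ge(1+\epsilon)\ell$ for some $j\le n$, then $v_j\ge s^2N^{1+\epsilon}$. Conditional on such multipliers, $|\zeta_j|^2\le\beta_+N$ has probability $o(1)$. Hence, for large $N$ and $k+n\le N$,

$$u_{\beta_+}(k,k+n)\le2\exp\left(-\frac{\pi^2M}{8(1+\epsilon)^2}\right).$$

Apply (9) on consecutive stretches and substitute in (10). The factor $e^{-ck}$ absorbs the loss from starting at step $k$, because $n\to\infty$. Letting $N\to\infty$, then $M\to\infty$, then $\epsilon\to0$ gives

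$$\liminf_N\frac{-\ell^2\log\mathcal C_N}{N}\ge\frac{\pi^2}{8}.$$

**Lower bound.** Require owner steps until time $N^{1-\epsilon/2}$. This costs $o(N/\ell^2)$ in log-probability and keeps $v_j\le1$.

On each later stretch, require $\max\{\epsilon\ell+S_j,\tilde S_j\}$ to stay below $(1-2\epsilon)\ell$ and to end below $\epsilon\ell/2$. The rescaled process converges to reflected Brownian motion started at $\epsilon$. By its eigenfunction expansion, this requirement has probability at least

$$c_\epsilon\exp\left(-\frac{\pi^2M}{8(1-2\epsilon)^2}\right)$$

for large $N$, with $c_\epsilon>0$ independent of $M$.

By (18), such a stretch started with $v\le N^\epsilon$ keeps $v\le N^{1-\epsilon}$ and ends with $v\le N^\epsilon$. Consequently $v_j\le j^{1-\epsilon/2}$ at every step $j\le N$. Equations (11) and (12) cost only a further polynomial factor. Taking the same three limits gives the matching constant $\pi^2/8$.

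### A.4 The case $\nu<0$

Now $\mathbb E\xi>0$. For $k\le N/2$, equation (8) and Hoeffding's inequality give

$$v_N\ge s^2\exp\Big(h\sum_{j=k+1}^{N-1}\xi_j\Big)\ge e^{cN}$$

outside an event of probability at most $Ce^{-cN}$. It follows that $u_{\beta_+}(k,N)\le Ce^{-c'N}$. The terms with $k>N/2$ in (10) are also exponentially small, so $\mathcal C_N\le Ce^{-c''N}$.

Conversely, (4) shows that at every late step a state in the unit ball remains there with probability at least some $c>0$. Hence $\mathcal C_N\ge e^{-CN}$. This completes the proof of Theorem 3.2. □

## B Proof of Proposition 3.6

Compact support makes the drift in (3) bounded and Lipschitz in $o$. Let $\mathbb Q_\theta$ be the law of the solution. Along it, define

$$\Lambda=Z_{\tilde p}/Z_p\ge1-\gamma,\qquad u=\tilde m-m,\qquad \mathcal V=\int_0^\infty|u|^2\,d\eta.$$

Both $Z_p$ and $Z_{\tilde p}$ solve $\partial_\eta Z+\frac12\Delta Z=0$. Itô's formula gives

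$$d\log\Lambda=(\theta-\tfrac12)|u|^2\,d\eta+u\cdot dB_\eta,\qquad\Lambda_0=1. \tag{19}$$

With $x=O_\eta/\eta$, we also have

$$\Lambda=1-\gamma+\gamma\,\frac{\int e^{-\eta|x-z|^2/2}\,r(dz)}{\int e^{-\eta|x-z|^2/2}\,p(dz)}. \tag{20}$$

**Paths with $\mathcal V<\infty$.** Under $\mathbb Q_0$, the innovation representation identifies $O_\eta$ in law with $\eta Y+B'_\eta$, where $Y\sim p$ and $B'$ is an independent Brownian motion. Thus $x\to Y\in\operatorname{supp}p\setminus K$, and (20) gives $\Lambda\to1-\gamma$.

Apply Girsanov's theorem up to the time when $\int|u|^2$ reaches $n$, and let $n\to\infty$. This shows that $\mathbb Q_\theta$ restricted to $\{\mathcal V<\infty\}$ is absolutely continuous with respect to $\mathbb Q_0$. On this event, therefore, $x$ converges to a point outside $K$ and $\Lambda\to1-\gamma$.

**Paths with $\mathcal V=\infty$.** By (19), $\log\Lambda$ is a time change of Brownian motion with drift $\theta-\frac12$, run for infinite time. For $\theta\le1/2$, this contradicts $\Lambda\ge1-\gamma$. The event then has probability zero, which proves the proposition in that range.

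For $\theta>1/2$, we have $\Lambda\to\infty$ on this event. We show that this forces $\operatorname{dist}(x,K)\to0$. Take $\epsilon$ so small that the closed $\epsilon$-neighborhood of $K$ lies in $\operatorname{supp}p$. Suppose $\operatorname{dist}(x,K)\ge\epsilon$, and move a distance $\epsilon/2$ toward $x$ from a nearest point of $K$. The ball of radius $\epsilon/2$ around the resulting point lies within distance $\operatorname{dist}(x,K)$ of $x$. By compactness, its $p$-mass is at least some $c_\epsilon>0$. Equation (20) then gives $\Lambda\le1+1/c_\epsilon$, as required.

Finally, for $\theta>1/2$, equation (19) makes $\Lambda^{1-2\theta}$ a bounded martingale. Taking its limit gives

$$1=(1-\gamma)^{1-2\theta}\,\mathbb Q_\theta(\mathcal V<\infty).$$

The copying probability is therefore $\mathbb Q_\theta(\mathcal V=\infty)=1-(1-\gamma)^{2\theta-1}$. □
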